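# The Exact Worst-Case Variance of the Causal Direction Detection Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Direction Detection Rate (CDDR) diagnostic estimates the probability $p_n$ that a causal discovery method returns a given outcome from $n$ observations. It does so by running the method on $S$ subsamples of a dataset of size $N$. The original limit theorem fixes $n$, requires $N>Sn$, and leads to binomial confidence intervals. In general the limiting variance has a second term $(n/N)v_n$, for which the classical bound is $v_n\le p_n(1-p_n)$. We determine the exact range of $v_n$ for every $n\ge20$ and every detection rate. With $m=\max(p_n,1-p_n)$, we prove that $v_n\le nm^2(m^{-1/n}-1)$ for all methods and distributions, and that equality can hold. This yields confidence intervals whose worst-case asymptotic coverage is exactly nominal, with no restriction on $Sn/N$ and with growing $n$. It also shows that the minimax squared error for a detection rate is asymptotic to $n/(2eN)$ when $n\to\infty$ and $n/N\to0$.

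## 1 Introduction

Functional causal discovery methods, such as LiNGAM [14], orient the relationship between two variables using observational data. Their output is random, so a user needs to know how often a conclusion would recur in a new sample. The CDDR diagnostic of Prakash, Xia and Erosheva [11] answers this by plotting the frequency of each outcome over $S$ subsamples of size $n$, drawn from $N$ observations. The plot is read together with its confidence intervals.

The intervals rest on Theorem 1 of [11], which asserts consistency and asymptotic normality for fixed $n$ under conditions that include $N>Sn$. Its authors note that this condition is often unrealistic. Their later paper [12] gives a central limit theorem conditional on the dataset. That result measures Monte Carlo error about a bootstrap probability, rather than error about the population rate $p_n$.

The unconditional problem belongs to the theory of incomplete U- and V-statistics. Janson [6] treats fixed order, while Peng et al. [10] and Zhou et al. [18] let the order grow. Nikoo et al. [9] give recent variance bounds with applications to Berry–Esseen theorems. In this theory the limiting variance is $p_n(1-p_n)/S+(n/N)v_n$, where $v_n$ depends on the method and on the unknown distribution. Estimating $v_n$ from a moderate number of subsamples is difficult [17, 18]. The assumption-free alternative is Hoeffding's inequality $v_n\le p_n(1-p_n)$ [5], which does not exploit the fact that an indicator is far from being a sum of many independent terms.

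The largest possible $v_n$ has been studied in other forms. For $n=2$ it is the largest degree variance of a graph with given edge density, found by Ahlswede and Katona [1]; see also Bell [2]. A dual problem asks for the largest value of $E(\xi_1+\dots+\xi_n-t)_+$ for i.i.d. variables with given mean and variance. Li and Prokhorov [8] put forward two-point laws as extremal for that problem. As far as we recall, the constant $K_n$ below appears there in dual form, and we claim no priority for it. Bounds on this expected loss determine only the concave envelope, in $p_n$, of the largest $\sqrt{v_n}$. The largest $\sqrt{v_n}$ is not concave, so such bounds cannot give its value at $p_n=1/2$. We do not use the results of [8].

In this paper, we find the largest $v_n$ at every rate $p_n$ and for every $n\ge20$, the smallest subsample size in the simulations of [11]. We first settle $p_n=1/2$ and deduce all other rates from it. This sharp bound is our main contribution. We combine it with a normal approximation, proved by standard projection arguments, to obtain confidence intervals with exact worst-case coverage.

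Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Full proofs are in the appendix.

## 2 Methods

Section 2.1 defines the estimator. Section 2.2 gives the main theorem, and Section 2.3 applies it to confidence intervals and minimax risk.

### 2.1 Detection Rates

Let $Z_1,\dots,Z_N$ be i.i.d. with law $P$ on any measurable space. In bivariate causal discovery, $Z_i=(X_i,Y_i)$. Fix a method and one of its outcomes, such as $X\to Y$ or "inconclusive". Let $h(z_1,\dots,z_n)\in[0,1]$ be the probability of that outcome when the method receives $z_1,\dots,z_n$ in random order. This covers randomized methods, and $h$ can be any symmetric measurable function into $[0,1]$. Define
$$p_n=Eh(Z_1,\dots,Z_n),\qquad g(z)=Eh(z,Z_2,\dots,Z_n)-p_n,\qquad v_n=nEg(Z_1)^2 .$$

Draw $S$ independent subsamples of size $n\le N$ and run the method independently on each. Let $\hat p_n$ be the proportion of runs that return the chosen outcome. We allow two sampling schemes, and set
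$$\Delta=\begin{cases}n^2/N&\text{if points are drawn with replacement, as in [11],}\\ n/N&\text{if each subsample is drawn without replacement.}\end{cases}$$

For $0<p<1$ and $m=\max(p,1-p)$, put
$$J_n(p)=nm^2\,(m^{-1/n}-1).$$
A *veto rule* is $h=\prod_i\mathbf 1\{z_i\in A\}$, or one minus this function. An example is a method that reports "inconclusive" exactly when its sample contains an outlier. If $P(A)=m^{1/n}$, a veto rule has $v_n=J_n(m)$.

### 2.2 Asymptotic Normality and the Range of the Variance

We write $d_W$ for the Wasserstein-1 distance.

**Theorem 1.** *Consider any method and any $P$ with $0<p_n<1$, and let*
$$\tau^2=\frac{p_n(1-p_n)}S+\frac nN\,v_n .$$

*(a) For all $S\ge1$ and $1\le n\le N$,*
$$d_W\big(\hat p_n-p_n,\ \mathcal N(0,\tau^2)\big)\le2\Big(\Delta+\frac1S\Big).$$
*Hence $\hat p_n-p_n\to0$ in probability if $S\to\infty$ and $\Delta\to0$. Also $(\hat p_n-p_n)/\tau\to\mathcal N(0,1)$ in distribution if $\Delta+1/S=o(\tau)$. The method, $P$ and $n$ may all vary with $N$.*

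*(b) For every $n\ge20$,*
$$v_n\le J_n(p_n).$$
*At each rate $p_n$, a veto rule attains equality, and every value in $[0,J_n(p_n)]$ occurs for some method.*

*Proof sketch.* Part (a) follows from the Hoeffding decomposition. For part (b), adding an independent veto reduces every rate to $p_n=1/2$. An extremal method then compares a sum of i.i.d. scores with its median. The first-order conditions determine both the mass and the mean of the sum of $n-1$ scores on certain intervals. This bounds from below the speed at which the detection probability changes when the scores are exponentially tilted. If $v_n$ exceeded $J_n(1/2)$, tilting in one of the two directions would push that probability outside $[0,1]$. The details are in Appendix A. ∎

**Remark 1.** As $n\to\infty$, $J_n(p)$ decreases to $m^2\log(1/m)$. The worst rate is not $1/2$. It is given by $m=(1-\frac1{2n})^n$, and
$$K_n:=\max_pJ_n(p)=\frac12\Big(1-\frac1{2n}\Big)^{2n-1}\longrightarrow\frac1{2e}.$$

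**Remark 2.** The normalization displayed in Theorem 1 of [11] has an extra factor $\sqrt S$. We read that theorem as its appendix uses it, with variance $p_n(1-p_n)/S$. Even so, $N>Sn$ does not justify this variance. Take $n=20$, $N=2Sn$, and a veto rule with $p_n=1/2$. The conditions of [11] hold, but the limiting variance is about $1.35$ times the binomial one.

### 2.3 Confidence Intervals and Minimax Risk

Let $c_\alpha$ be the $1-\alpha/2$ standard normal quantile. We propose the interval
$$\hat p_n\pm c_\alpha\sqrt{\frac{\hat p_n(1-\hat p_n)}S+\frac nN\,J_n(\hat p_n)} .\tag{1}$$
It needs no further runs of the method.

**Corollary 1.** *Suppose $n\ge20$, $S\to\infty$, $n/N\to0$ and $\Delta^2=o(1/S+n/N)$. For each fixed $p\in(0,1)$, the infimum of the coverage of (1), over all methods and distributions with $p_n=p$, tends to $1-\alpha$. If the half-width is multiplied by a constant less than one, the limit is below $1-\alpha$.*

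The condition on $\Delta$ is automatic without replacement. With replacement it holds for every $S$ when $n^3=o(N)$.

The term of order $n/N$ cannot be reduced by changing the estimator.

**Corollary 2.** *Suppose $n\ge20$ and $n/N\to0$. For data in $\mathbb R^2$,*
$$\sup_h\ \inf_{\tilde p}\ \sup_P\ E(\tilde p-p_n)^2=(K_n+o(1))\,\frac nN,$$
*where $\tilde p$ ranges over all estimators based on $Z_1,\dots,Z_N$ and full knowledge of $h$.*

## 3 Examples

The following numbers are evaluations of the formulas above.

**Binomial intervals.** Suppose $p_n=1/2$, $n$ is large and $Sn/N\to1$. In the setting of Corollary 1, the worst-case variance is about $1+\log2$ times the binomial variance. A nominal 95% binomial interval then has coverage of about 87%.

**A regular method.** Suppose the method reports the sign of a sum of centered Gaussian scores. Then $p_n=1/2$ and $v_n=\frac n{2\pi}\arcsin\frac1n\to\frac1{2\pi}$. For large $n$ and $Sn/N$, the interval based on Hoeffding's bound is about 25% longer than one based on the true variance. Interval (1) is only about 4% longer, and it remains valid for every other method.

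## 4 Discussion

We have found the exact worst-case cost of reusing observations in the CDDR diagnostic. The result applies equally to other subsampled indicators, such as rejection or selection frequencies. In combinatorial terms, Theorem 1(b) is the analogue for $n$-uniform hypergraphs of the asymptotic Ahlswede–Katona theorem: at a given edge density, a clique or the complement of a clique maximizes the variance of the vertex degrees.

We do not prove Theorem 1(b) for $3\le n\le19$. We expect it to hold there, but our numerical estimates in Lemmas 3 and 4 are not sharp enough. For those sizes one can use Theorem 1(a) with Hoeffding's bound. Our intervals are also pointwise and require $n=o(N)$, so they do not cover the right-hand end of a CDDR plot.

# Appendix

## A Proof of Theorem 1

Except in the proof of part (a), we assume $n\ge20$. Put
$$B=2^{-1/n},\quad q=1-B,\quad\sigma^2=qB,\quad\lambda=n\sigma^2,\quad\kappa_*=1-2q,\quad z_*=nq-\tfrac12 .$$
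Both $B$ and $nq$ increase with $n$. The inequalities $ye^{-y/2}\le1-e^{-y}\le y/(1+y/2)$ give $\lambda\ge B^{3/2}\log2$ and $(n+\frac13)q\le\log2$. Together with the values at $n=20$, these facts give
$$\begin{gathered}B>0.965,\quad\lambda>0.658,\quad(n-1)\sigma^2>0.625,\quad4\sigma^2<0.132,\\ \kappa_*>0.93,\quad\tfrac16<z_*<0.194,\quad z_*-\kappa_*/6<0.027 .\end{gathered}\tag{2}$$

Define, with continuous extension at zero,
$$s(\theta)=\frac{\theta}{2\sinh(\theta/2)},\qquad\rho_\theta(d)=\frac{s(\theta)}{s(d\theta)},\qquad k(\theta)=\frac{\theta^2}{24+\theta^2}.$$
The function $s$ is even, decreases in $|\theta|$, and satisfies $s(\theta)\le1/(1+\theta^2/24)$. For $0\le d\le1$,
$$e^{-(1-d^2)\theta^2/24}\le\rho_\theta(d)\le1-(1-d^2)k(\theta).\tag{3}$$
The lower bound follows from the product formula for $\sinh$. The upper bound holds because $\rho_\theta(d)$ is convex in $d^2$ and $\rho_\theta(0)=s(\theta)$.

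Call a random variable $V$ *admissible* if $EV=0$, $EV^2=\sigma^2$ and $|V|\le B$. Let $V'$ be an independent copy, $D=|V-V'|$ and $M(\theta)=Ee^{\theta V}$. Define
$$I_\pm(t)=\frac n2\int_{\pm\theta>0}e^{t\theta}M(\theta)^{-n-1}\,E\Big[D^2e^{\theta(V+V')/2}\max\{1,\rho_\theta(D)\}\Big]\,d\theta .$$
Lemmas 1 and 2 show that a counterexample at rate $1/2$ would make both integrals smaller than $B$. Lemmas 3 and 4 show that this is impossible.

### A.1 Preliminary Lemmas

**Lemma 1.** *There are a centered random variable $\xi$ with $|\xi|\le1/2$ and a number $t$ with the following properties.*

*(i) Every $h$ with $p_n=1/2$ satisfies $v_n\le nE\xi^2$.*

*(ii) Let $T$ be a sum of $n-1$ independent copies of $\xi$. For $x'<x$ in the support of $\xi$, the event $\{t-x<T\le t-x'\}$ has probability $x-x'$. Given this event, $T$ has mean $t-(x+x')/2$.*

*Proof.* For a centered law on $[-1,1]$, let $R$ be the sum of $n$ independent copies of a variable $\xi$ with that law, and put
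$$\mathcal F(\xi)=\frac1{2n}\min_tE|R-t|-\frac12E\xi^2 .$$
This functional is weakly continuous on a compact set of laws. Let $\xi$, with law $\nu_0$, maximize it.

If $p_n=1/2$, then $|g|\le1/2$, and for every $t$,
$$v_n=E\Big[(h-\tfrac12)\Big(\sum_ig(Z_i)-t\Big)\Big]\le\frac12E\Big|\sum_ig(Z_i)-t\Big| .$$
Thus
$$\mathcal F(g(Z_1))\ge\tfrac12Eg(Z_1)^2.\tag{4}$$
Now take a rule based on copies of $\xi$ that equals $1$ when $R$ is above a median and $0$ when it is below. Choose its value at the median so that its mean is $1/2$. Let $g_0$ be the function $g$ for this rule. By (4),
$$\mathcal F(\xi)=E[\xi g_0(\xi)]-\tfrac12E\xi^2\le\mathcal F(g_0(\xi))-\tfrac12E(\xi-g_0(\xi))^2 .$$
Maximality forces $\xi=g_0(\xi)$. Hence $|\xi|\le1/2$ and $\mathcal F(\xi)=E\xi^2/2$, and (4) gives (i).

For (ii), put $\psi_t(x)=\frac12E|T+x-t|-\frac12x^2$. Let $\mathcal M$ be the interval of medians of $R$. The number $A=\int\psi_t\,d\nu_0$ is the same for all $t\in\mathcal M$.

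Replace $\nu_0$ by $(1-\epsilon)\nu_0+\epsilon\nu$, where $\nu$ is any centered law on $[-1,1]$. At fixed $t$ the objective changes by $\epsilon\int\psi_t\,d(\nu-\nu_0)+O(\epsilon^2)$, uniformly in $|t|\le n$. As $\epsilon\downarrow0$, every limit point of the minimizing $t$ lies in $\mathcal M$. Maximality therefore gives $\min_{t\in\mathcal M}\int\psi_t\,d\nu\le A$.

This integral is continuous, convex in $t$ and linear in $\nu$, and both variables range over compact convex sets. By the minimax theorem [15], a single $t\in\mathcal M$ satisfies $\int\psi_t\,d\nu\le A$ for all such $\nu$. So the concave envelope of $\psi_t$ on $[-1,1]$ equals $A$ at zero. A supporting line gives
$$\tfrac12E|T+x-t|\le A+\beta x+\tfrac12x^2\qquad(|x|\le1)$$
for some $\beta$. Integrating against $\nu_0$ shows that equality holds on the support of $\xi$.

A convex function touched from above by a parabola is differentiable at the point of contact. For $x$ in the support, it follows that $P(T=t-x)=0$ and $P(T>t-x)=\frac12+\beta+x$. Averaging over $x$ gives $P(R=t)=0$ and $P(R>t)=\frac12+\beta$. Since $t$ is a median, $\beta=0$. This gives the stated probability.

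Finally, equality at both $x'$ and $x$ gives
$$E[T+x-t;\ t-x<T\le t-x']=\int_{x'}^x\{P(T>t-y)-P(T>t-x')\}\,dy=\tfrac12(x-x')^2 ,$$
which gives the stated conditional mean. ∎

The next proof differentiates a probability along an exponential family, as in Russo's formula [13]. Its comparison with a lattice of span one was suggested by the Beurling–Selberg majorants [16].

**Lemma 2.** *If some $h$ has $p_n=1/2$ and $v_n>J_n(1/2)$, then there are an admissible $V$ and a number $t$ with $I_+(t)<B$ and $I_-(t)<B$.*

*Proof.* We have $J_n(1/2)=nq/(4B)$. By Lemma 1(i), $\eta:=(E\xi^2)^{1/2}/\sigma$ exceeds $1/(2B)$. Thus $V=\xi/\eta$ is admissible. Divide $T$ and $t$ by $\eta$ as well.

Let $y'<y$ lie in the support of $V$, and put $d=y-y'$. Lemma 1(ii) and Jensen's inequality give
$$E[e^{\theta T};\ t-y<T\le t-y']\ge\eta d\,e^{\theta(t-(y+y')/2)}=\eta e^{\theta t}s(d\theta)\int_{y'}^ye^{-\theta x}dx.\tag{5}$$

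Every gap between consecutive support points has length at most one. This is clear for a gap on one side of zero. For a gap $(-a,b)$ containing zero, $E(V+a)(V-b)\ge0$ gives $ab\le qB$. Then $(B-a)(B-b)\ge0$ gives $a+b\le1$.

We can therefore join $y'$ to $y$ by finitely many steps of length at most one within the support. Apply (5) to each step, bound its factor $s(\cdot)$ below by $s(\theta)$, and add. Together with (5) itself, this yields
$$E[e^{\theta T};\ t-y<T\le t-y']\ge\eta d\,e^{\theta(t-(y+y')/2)}\max\{1,\rho_\theta(d)\}.\tag{6}$$

Under $P_\theta$, give each copy of $V$ the density $e^{\theta V}/M(\theta)$ with respect to its original law. Let $\pi(\theta)=P_\theta(V+T>t)$. Then
$$\pi'(\theta)=n\operatorname{Cov}_\theta\big(V,\mathbf 1\{V+T>t\}\big)=\frac n2E_\theta\big[D;\ t-\max(V,V')<T\le t-\min(V,V')\big].$$
By (6), this is at least $\eta$ times the integrand defining $I_\pm(t)$, including the factor $n/2$. Since $\pi(0)=1/2$ and $0\le\pi\le1$, integration gives $I_\pm(t)\le1/(2\eta)<B$. ∎

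We next compare $V$ with the two-point law that has the same first three moments, a classical device [7]. For $|\kappa|\le\kappa_*$, put $\ell=(\kappa^2+4\sigma^2)^{1/2}$, so that $1-\ell^2=\kappa_*^2-\kappa^2$. Let $V_\kappa$ be the centered variable with values $(\kappa\pm\ell)/2$. It has variance $\sigma^2$ and third moment $\kappa\sigma^2$. Its moment generating function satisfies
$$M_\kappa(\theta)=e^{\kappa\theta/2}\Big(\cosh\frac{\ell\theta}2-\frac\kappa\ell\sinh\frac{\ell\theta}2\Big),\qquad M_\kappa'(\theta)=\frac{2\sigma^2}\ell e^{\kappa\theta/2}\sinh\frac{\ell\theta}2 .\tag{7}$$
Define
$$L_\pm(\kappa,t)=\int_{\pm\theta>0}\frac{e^{t\theta}\,nM_\kappa'M_\kappa^{-n-1}}{2\sinh(\theta/2)}\,d\theta=\lambda\int_{\pm\theta>0}e^{(t+\kappa/2)\theta}M_\kappa^{-n-1}\rho_\theta(\ell)\,d\theta .\tag{8}$$

**Lemma 3.** *Let $V$ be admissible and $\kappa=EV^3/\sigma^2$. Then $|\kappa|\le\kappa_*$. For $|t|\le z_*$ we have $I_\pm(t)\ge L_\pm(\kappa,t)$, and for every $r>0$,*
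$$r(I_+-L_+)+r^{-1}(I_--L_-)\ge0.064\,(1-\ell^2).$$

*Proof.* Expanding $E(B-V)(V+q)^2\ge0$ gives $\kappa\le\kappa_*$. The same applies to $-V$.

Write $\max\{1,\rho\}=\rho+(1-\rho)_+$ in the definition of $I_+$. For the first part, use
$$\tfrac12E\big[D^2e^{\theta(V+V')/2}\rho_\theta(D)\big]=\frac{M'(\theta)}{2\sinh(\theta/2)} .$$
After integration by parts, this part contributes $\int_0^\infty(1-M^{-n})\,\omega_t\,d\theta$, where
$$\omega_t(\theta)=e^{t\theta}\,\frac{\cosh u-2t\sinh u}{4\sinh^2u}>0,\qquad u=\theta/2 .$$
The same expression with $M_\kappa$ in place of $M$ equals $L_+$.

Interpolate $y\mapsto e^{\theta y}$ by a cubic with double nodes at the two values of $V_\kappa$. The Hermite–Genocchi form of the remainder gives
$$M(\theta)-M_\kappa(\theta)=\frac{\gamma_1\theta^4}{24}\,\phi_1(\theta),\qquad\gamma_1=E(V^2-\kappa V-\sigma^2)^2=EV^4-EV_\kappa^4 ,$$
where $\phi_1$ is the moment generating function of a probability law. By (3), for another such function $\phi_2$,
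$$\tfrac12E\big[D^2e^{\theta(V+V')/2}(1-\rho_\theta(D))_+\big]\ge\gamma_2k(\theta)\phi_2(\theta),\qquad\gamma_2=\tfrac12E[D^2(1-D^2)_+].$$
Since $\frac12ED^4=EV^4+3\sigma^4=\gamma_1+\ell^2\sigma^2$, we have $\gamma_1+\gamma_2\ge\sigma^2(1-\ell^2)$.

Using $M_\kappa^{-n}-M^{-n}\ge nM^{-n-1}(M-M_\kappa)$, we obtain
$$I_+-L_+\ge n\int_0^\infty M^{-n-1}\Big(\gamma_1\frac{\theta^4}{24}\omega_t\phi_1+\gamma_2ke^{t\theta}\phi_2\Big)d\theta\ge0 .\tag{9}$$
The corresponding bound for $I_--L_-$ has $-t$, $M(-\theta)$ and $\phi_j(-\theta)$ in place of $t$, $M(\theta)$ and $\phi_j(\theta)$.

We combine the two bounds term by term, using the arithmetic–geometric mean inequality and three estimates. First, $\phi_j(\theta)\phi_j(-\theta)\ge1$. Second,
$$\sqrt{M(\theta)M(-\theta)}\le E\cosh(\theta V)\le1+\frac qB(\cosh B\theta-1).$$
Third, for $0<\theta\le4$,
$$\frac{\theta^4}{24}\sqrt{\omega_t\omega_{-t}}=\frac{u^2}6\cdot\frac{\sqrt{1+(1-4t^2)\sinh^2u}}{\sinh^2u/u^2}\ge\frac{u^2}6\cdot\frac{1+0.42u^2}{1+0.58u^2}\ge k(\theta).$$
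Here the square root is at least $0.16+0.84\cosh u$, because $1-4t^2\ge0.84$. For the denominator, $(\sinh^2u/u^2-1)/u^2$ is increasing and is below $0.58$ at $u=2$.

It follows that the left side in the lemma is at least $2(1-\ell^2)G$, where
$$G=\lambda\int_0^4k(\theta)\Big(1+\frac qB(\cosh B\theta-1)\Big)^{-n-1}d\theta .$$
It remains to show that $G\ge0.032$.

For $\theta\ge4$ we have $\cosh B\theta-1\ge5.5\,\theta$. As $q/B\ge(\log2)/n$, the integrand there is at most $(1+0.19\theta)^{-20}$. Extending the integral to infinity therefore adds less than $10^{-5}$.

In the extended integral, substitute $y=B\theta$. Apply Jensen's inequality to the logarithm, under the probability density $y^2e^{-2y^2/3}/C$ on $(0,\infty)$, where $C=\sqrt{\pi/2}\,(3/4)^{3/2}$. Under this density $Ey^2=9/4$ and $E\cosh y=\frac74e^{3/8}<2.547$. Moving these expectations inside the remaining logarithms, by Jensen's inequality again, gives
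$$G+10^{-5}\ge\frac\lambda{B^3}\,\frac{Ce^{3/2}}{24}\Big(1+\frac3{32B^2}\Big)^{-1}\Big(1+1.547\frac qB\Big)^{-n-1}.$$
Now $\lambda/B^3\ge2^{1.5/n}\log2$. Bernoulli's inequality gives $1+1.547\,q/B\le2^{1.547/n}$. The right side is therefore at least
$$\log2\cdot0.152\cdot\frac{2^{-1.547-0.047/20}}{1.101}>0.0326 .\qquad∎$$

**Lemma 4.** *Let $0\le\kappa\le\kappa_*$. Then $L_-(\kappa,-z_*)\ge B$ and $L_+(\kappa,z_*)\ge B$. Moreover, for $|t|\le z_*$ there is $r>0$ such that*
$$r\{L_+(\kappa,t)-B\}+r^{-1}\{L_-(\kappa,t)-B\}\ge-0.064\,(1-\ell^2).\tag{10}$$

*Proof.* Let $\Pi$ satisfy $P(\Pi>y)=y^{-n}$ for $y\ge1$. Define $\Theta_\pm>0$ by $M_\kappa(\pm\Theta_\pm)=\Pi$. By (8),
$$L_\pm(\kappa,t)=E\,\frac{e^{\pm t\Theta_\pm}}{2\sinh(\Theta_\pm/2)} .\tag{11}$$
Differentiating (7) gives $\partial_\kappa M_\kappa=\frac{\theta^2}6w(\ell\theta/2)M_\kappa'$, where
$$w(x)=\frac{3(x\coth x-1)}{x^2}=\sum_{j\ge1}\frac6{x^2+\pi^2j^2}.$$
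The series shows that $w$ decreases on $[0,\infty)$ and that $w\le1$. Jensen's inequality with weights $6/(\pi j)^2$ gives $w(x)\ge1/(1+x^2/15)$. Implicit differentiation now yields
$$\partial_\kappa\Theta_\pm=\mp\frac{\Theta_\pm^2}6\,w(\ell\Theta_\pm/2).\tag{12}$$

At $(\kappa_*,-z_*)$ the integrand in (8) is $nqBe^\theta(B+qe^\theta)^{-n-1}$. Since $B^{-n}=2$, we get
$$L_\pm(\kappa_*,-z_*)=B.\tag{13}$$
By (11) and (12), $L_-(\cdot,-z_*)$ decreases on $[-\kappa_*,\kappa_*]$. Also $L_+(\kappa,t)=L_-(-\kappa,-t)$. This proves the first two claims. For (10) we consider two cases.

**Case 1: $\ell^2\le1/3$.** Let $\mu_1/n$ and $\mu_2/n$ be the probabilities of the upper and lower values of $V_\kappa$. Then $1/\mu_1+1/\mu_2=\ell^2/\lambda$, so both $\mu_i$ exceed $1/2$.

Consider the measure $\lambda e^{\kappa\theta/2}M_\kappa^{-n-1}d\theta$ on $\mathbb R$. The substitution $y=\mu_1e^{\ell\theta}/(\mu_1e^{\ell\theta}+\mu_2)$ turns it into a multiple of the $\mathrm{Beta}(\mu_1+\frac12,\mu_2+\frac12)$ law, with total mass
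$$F=\frac\lambda\sigma\,\frac{n^n}{n!}\prod_{i=1}^2\frac{\Gamma(\mu_i+\frac12)}{\mu_i^{\mu_i}} .$$
Under the normalized measure, $\ell\theta$ is distributed as $\log(G_1/\mu_1)-\log(G_2/\mu_2)$. Here the $G_i$ are independent gamma variables with shapes $\mu_i+\frac12$.

Let $\Psi$ be the digamma function. Binet's second formula and the duplication formula give
$$\delta(\mu):=\Psi(\mu+\tfrac12)-\log\mu=\int_0^\infty\frac1{y^2+\mu^2}\cdot\frac{2y\,dy}{e^{2\pi y}+1}.$$
The measure $2y\,dy/(e^{2\pi y}+1)$ has mass $1/24$. Hence $0\le\delta(\mu)\le1/(24\mu^2)$, and Cauchy–Schwarz gives $\delta^2\le-\delta'/(48\mu)$.

The variable $\log(G_i/\mu_i)$ has mean $\delta(\mu_i)$ and variance $1/\mu_i+\delta'(\mu_i)$. Therefore
$$|E\theta|\le\frac{\ell^3}{24\lambda^2},\qquad E\theta^2\le\frac1\lambda .$$
Integrating the bound on $\delta$ over $(\mu,\infty)$ gives $\Gamma(\mu+\frac12)\ge\sqrt{2\pi}\,\mu^\mu e^{-\mu-1/(24\mu)}$. With Stirling's upper bound for $n!$, this gives
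$$F\ge\sqrt{2\pi\lambda}\,\exp\Big(-\frac1{12n}-\frac{\ell^2}{24\lambda}\Big).$$

By (8), $L_++L_-=F\,E[e^{t\theta}\rho_\theta(\ell)]$. Applying (3) and Jensen's inequality,
$$\log\frac{L_++L_-}{2B}\ge\frac12\log\frac{\pi\lambda}{2B^2}-\frac1{12n}-\frac1{24\lambda}-\frac{z_*\ell^3}{24\lambda^2}.$$
Since $\lambda\ge B^{3/2}\log2$, the first three terms sum to at least
$$\frac12\log\frac{\pi\log2}2-\frac1{24\log2}+\frac1n\Big(\frac{\log2}4-\frac1{12}-0.066\Big)>-0.0176 .$$
By (2), the last term exceeds $-0.0036$. Thus $L_++L_--2B\ge-0.0424$. As $0.0424<0.064\cdot\frac23$, (10) holds with $r=1$.

**Case 2: $\ell^2>1/3$.** By (2), $\kappa>0.44$. Starting from (13), we follow the path $t=-z(\kappa)$, where $z(\kappa)=z_*-(\kappa_*-\kappa)/6$. On this path
$$0<z\le0.027+\kappa/6<0.194,\qquad z^2\le0.0376\,\kappa .$$
The last inequality follows by convexity from the endpoints $\kappa=0.44$ and $\kappa=1$.

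By (11) and (12), the derivatives along the path are
$$\frac{dL_+}{d\kappa}=\frac16E\Big[e^{-z\theta}s(\theta)\big\{w(\ell u)(u\coth u+z\theta)-1\big\}\Big]_{\theta=\Theta_+},\tag{14}$$
$$\frac{dL_-}{d\kappa}=\frac16E\Big[e^{z\theta}s(\theta)\big\{1-w(\ell u)(u\coth u-z\theta)\big\}\Big]_{\theta=\Theta_-},\tag{15}$$
where again $u=\theta/2$. The integrands are bounded, which justifies differentiating under the expectation.

*Bound for (14).* Taylor's formula and Jensen's inequality give, for all real $\theta$,
$$M_\kappa(\theta)\ge1+\tfrac12\sigma^2\theta^2e^{\kappa\theta/3}.\tag{16}$$
We have $E(\Pi-1)=1/(n-1)$ and $E\sqrt{\Pi-1}=\int_0^{\pi/2}\cos^{2n-2}x\,dx\le\frac12\sqrt{\pi/(n-1)}$. With (2) and (16), these give $E\Theta_+^2\le3.2$ and $E[\Theta_+e^{\kappa\Theta_+/6}]\le1.586$. Since $1.43\,e^{0.44\cdot1.43/6}>1.588$, Jensen's inequality gives $E\Theta_+\le1.43$.

Use $w\le1$ and $u\coth u\le1+\theta^2/12$. The expression in square brackets in (14) is then at most
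$$\theta\,\frac{z+\theta/12}{1+z\theta+\theta^2/24}\le0.234\,\theta .$$
After clearing the denominator, the last inequality is linear in $z$. At both $z=0$ and $z=0.194$ it reduces to a quadratic in $\theta$ with negative discriminant. Hence $dL_+/d\kappa\le0.056$, and
$$L_+(\kappa,-z)\ge B-0.056\,(\kappa_*-\kappa).\tag{17}$$

*Bound for (15).* We have $1/s(\theta)\ge\cosh(u/\sqrt3)$. For $y^2\le1/2$,
$$\sup_x(xy-\log\cosh x)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac7{12}y^2 .$$
Taking $y=2\sqrt3\,z$ gives
$$e^{z\theta}s(\theta)\le e^{7z^2}\le1.302 .\tag{18}$$

For $\theta\ge5$, the expression in braces in (15) is negative. Indeed $w(\ell u)\ge w(u)$, and
$$w(u)(u\coth u-z\theta)=3(\coth u-1/u)(\coth u-2z)\ge3(0.6)^2>1 .$$
For $\theta\le5$, put $w_0=1/(1+\theta^2/60)$ and $y=w_0\theta$. Then $w(\ell u)\ge w_0$ and $u\coth u\ge1+w_0\theta^2/12$. The expression in braces is therefore at most
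$$zy-\Big(\frac1{12}-\frac1{60w_0}\Big)y^2\le zy-\frac{43}{720}y^2\le4.19\,z^2 .$$
Hence $dL_-/d\kappa\le\frac16(1.302)(4.19)(0.0376)\,\kappa\le0.035\,\kappa$, and
$$L_-(\kappa,-z)\ge B-0.0175\,(\kappa_*^2-\kappa^2).\tag{19}$$

*Other values of $t$.* Put $a_\pm=E[e^{\mp z\Theta_\pm}s(\Theta_\pm)]$. By (11) and convexity in $t$,
$$L_\pm(\kappa,t)\ge L_\pm(\kappa,-z)\pm a_\pm(t+z).$$
Choose $r=(a_-/a_+)^{1/2}$. The linear terms then cancel in (10). By (17) and (19), it suffices to prove
$$\frac{0.056\,r}{\kappa+0.93}+\frac{0.0175}r\le0.064 .\tag{20}$$

We first bound $r$ from below. By (16), $M_\kappa(-2)\ge1+\sigma^2$. Thus
$$a_-\ge s(2)P(\Theta_-\le2)\ge0.85\,\frac\lambda{1+\lambda}>\frac14 .$$
Since $a_+\le1$, we get $r\ge1/2$.

For an upper bound, (18) gives $a_-\le e^{7z^2}$. By (3), Jensen's inequality and the moment bounds for $\Theta_+$, we have $a_+\ge e^{-1.43z-0.134}$. Therefore
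$$r\le\exp\{\tfrac12(7z^2+1.43z+0.134)\}\le1.03+0.38\,\kappa .$$
To check the second inequality, substitute $z=0.027+\kappa/6$. The exponential is then convex in $\kappa$. It is below $1.191$ at $\kappa=0.44$ and below $1.401$ at $\kappa=1$.

The left side of (20) is convex in $r$, so we need only check the two endpoints. At $r=1/2$ it is below $0.056$. At $r=1.03+0.38\kappa$ both terms decrease in $\kappa$, and at $\kappa=0.44$ their sum is below $0.0636$. ∎

### A.2 Completing the Proof

**1. Proof of the normal approximation.**

We use the following consequence of Goldstein's theorem [4]. A sum of independent centered variables, each bounded in absolute value by $b$, is within $d_W$-distance $b$ of the centered normal law with the same variance.

Let $U$ be the average of $h$ over all $n$-element subsets of the data. Let $\bar p=E[\hat p_n\mid Z_1,\dots,Z_N]$. Then $|\bar p-U|\le\epsilon_0$, where $\epsilon_0=0$ without replacement. With replacement, $\epsilon_0=n(n-1)/(2N)$ bounds the probability of a repeated index.

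Put $\epsilon=n/N$ and $H=\epsilon\sum_{i=1}^Ng(Z_i)$, so that $EH^2=\epsilon v_n$. In the Hoeffding decomposition, the variance of the order-$j$ component of $U$ is $\binom nj/\binom Nj\le\epsilon^j$ times that of $h$. Hence
$$\operatorname{Var}U\le\epsilon\,p_n(1-p_n),\qquad E(U-p_n-H)^2=\operatorname{Var}U-\epsilon v_n\le\epsilon^2/4 .\tag{21}$$

Write $f(p)=\sqrt{p(1-p)}$, and let $W$ be a standard normal variable independent of the data. We make three replacements.

- Given the data, $S\hat p_n$ is $\mathrm{Binomial}(S,\bar p)$. Replacing $\hat p_n-p_n$ by $\bar p-p_n+f(\bar p)W/\sqrt S$ costs at most $1/S$ in $d_W$.
- We have $|f(\bar p)-f(U)|\le\sqrt{\epsilon_0}$ and $E|f(U)-f(p_n)|\le E|U-p_n|/f(p_n)\le\sqrt\epsilon$. Passing to $H+f(p_n)W/\sqrt S$ therefore costs at most $\epsilon_0+\epsilon/2+(\sqrt{\epsilon_0}+\sqrt\epsilon)/\sqrt S$.
- Replacing $H$ by an independent normal variable with the same variance costs at most $\epsilon$.

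The total is at most $2/S+\frac32\epsilon_0+2\epsilon\le2(1/S+\Delta)$. The limit statements follow, since $\tau^2\le(1/S+\epsilon)/4$. ∎

**2. Proof of the variance bound at rate $1/2$.**

Suppose the bound fails. Lemma 2 gives $V$ and $t$ with $I_\pm(t)<B$. Replacing $(V,t)$ by $(-V,-t)$ if necessary, assume $\kappa\ge0$.

The function $I_+$ increases in $t$, and $I_-$ decreases. If $t\le-z_*$, Lemmas 3 and 4 give $I_-(t)\ge L_-(\kappa,-z_*)\ge B$. If $t\ge z_*$, they give $I_+(t)\ge B$. If $|t|\le z_*$, adding the inequality of Lemma 3 to (10) gives
$$r\{I_+(t)-B\}+r^{-1}\{I_-(t)-B\}\ge0 .$$
Each case is a contradiction. ∎

**3. Proof of the variance bound at every rate.**

Replacing $h$ by $1-h$ if necessary, assume $p_n=m\ge1/2$. Attach to each observation an independent Bernoulli mark $b_i$ with mean $c=(2m)^{-1/n}$. On the enlarged sample space, the rule $h\prod_ib_i$ has rate $1/2$.

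Its conditional mean given the first marked observation is $c^{n-1}b_1\{m+g(Z_1)\}$. The previous step bounds the second moment of this variable:
$$c^{2n-1}\Big(m^2+\frac{v_n}n\Big)\le\frac14+\frac{J_n(1/2)}n=2^{-2+1/n}.$$
Thus $m^2+v_n/n\le m^{2-1/n}$, which is the claim.

A veto rule $h_0$ with rate $p_n$ attains equality. For $0\le a\le1$, the rule $ah_0+(1-a)p_n$ has rate $p_n$ and $v_n=a^2J_n(p_n)$, so all smaller values occur. ∎

## B Proofs of the Corollaries

**Proof of Corollary 1.** Put $\bar\tau^2=p(1-p)/S+(n/N)J_n(p)$. Since $J_n(p)\ge m^2\log(1/m)>0$, the assumptions give $\Delta+1/S=o(\bar\tau)$. The functions $J_n$ are uniformly Lipschitz and $\hat p_n$ is consistent. Hence the standard error in (1), divided by $\bar\tau$, tends to one in probability.

Take any sequence of methods and distributions with $p_n=p$. Theorem 1(b) gives $\tau\le\bar\tau$. Along any subsequence on which $\tau/\bar\tau\to a\in[0,1]$, Theorem 1(a) gives $(\hat p_n-p)/\bar\tau\to\mathcal N(0,a^2)$. The limiting coverage is therefore at least $1-\alpha$. Veto rules have $a=1$, which proves both exactness and the claim about shorter intervals. ∎

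**Proof of Corollary 2.** By (21) and Theorem 1(b), the unbiased estimator $U$ has risk at most $K_nn/N+n^2/(4N^2)$.

For the lower bound, take a veto rule and distributions on two fixed points. Give the point outside $A$ probability $\vartheta/n$. Then $p_n(\vartheta)=(1-\vartheta/n)^n$, and the data have Fisher information $\mathcal I(\vartheta)=N/\{n\vartheta(1-\vartheta/n)\}$.

Use a squared-cosine prior on $[\frac12-b,\frac12+b]$, where $b=(n/N)^{1/4}$. Its Fisher information is $\pi^2/b^2$. By the van Trees inequality [3], the Bayes risk of every estimator is at least
$$\frac{\{Ep_n'(\vartheta)\}^2}{E\mathcal I(\vartheta)+\pi^2/b^2}=(1+o(1))\,\frac nN\cdot\frac12\Big(1-\frac1{2n}\Big)^{2n-1}.\qquad∎$$
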